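# Noise-Adaptive Minimax Rates for the Best Visited Arm in Linear Bandits and Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-adaptive linear bandit algorithms are analyzed through their cumulative regret, but in Bayesian optimization experiments they are scored by the true value of the best arm they have visited. We ask how this score depends on the noise level, and whether that level must be known. First, for linear bandits in dimension $d$ with parameter norm at most $S$ and $\sigma_*^2$-sub-Gaussian noise, we show that the minimax best-visited regret after $n\gtrsim d$ pulls is
$$\min\{S,\ \sigma_*d/\sqrt n\}\cdot n^{-2/(d-1)}$$
up to absolute constants. For $d\ge3$, one algorithm attains this rate without any bound on $\sigma_*$ or $S$. For $d=2$, not knowing $\sigma_*$ costs a factor of exact order $\sqrt{n\ln n}$. Optimistic algorithms miss the rate even without noise, and we repair one of them while preserving its cumulative regret. Second, for Hölder and Matérn classes of smoothness $\nu>2$ on $[0,1]^p$, the minimax rate under constant noise is $n^{-2/p-(\nu-2)/(2\nu+p)}$, with no logarithmic factor. Both upper bounds come from querying proximal points of an estimated reward function.

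## 1 Introduction

In a linear bandit with a fixed arm set $\mathcal X\subset\mathbb R^d$, a learner pulls arms $x_1,\dots,x_n\in\mathcal X$ in sequence and observes
$$y_t=\langle x_t,\theta^*\rangle+\eta_t,$$
where $\theta^*$ is unknown and $\eta_t$ is centered noise. Let $x^*$ be an optimal arm and let $\Delta(x):=\langle x^*-x,\theta^*\rangle$. Most of the theory concerns $\mathrm{Reg}_n:=\sum_{t=1}^n\Delta(x_t)$.

Jun and Kim (2024) study a learner whose specified noise level $\sigma_0$ may far exceed the true level $\sigma_*$. Their algorithm LOSAN is *semi-adaptive*: the leading terms of its regret are $\tilde O(\sigma_*d\sqrt n+\sigma_0\sqrt{dn})$. Their Bayesian optimization experiments, however, report a different quantity,
$$\mathrm{BR}_n:=\min_{t\le n}\Delta(x_t),$$
which we call the *best-visited regret*. It is a common score on benchmarks. It is also the relevant loss when a noisy screening stage is followed by an accurate evaluation of everything that was tried.

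Theory and experiment are connected only by the inequality $\mathrm{BR}_n\le\mathrm{Reg}_n/n$. Lower bounds for a recommended arm do not apply, since the learner never has to say which pull was the good one.

*How does the optimal best-visited regret depend on the noise level, and what does it cost not to know that level?* We answer this question in two setups.

The first setup is the linear bandit. Estimating $\theta^*$ and pulling the greedy arm gives $\mathrm{BR}_n\lesssim\sigma_*d/\sqrt n$ in expectation. Ignoring the rewards and pulling the vertices of an approximating polytope gives $Sn^{-2/(d-1)}$ (Bronshtein and Ivanov, 1975). We show that the two gains multiply, on every compact arm set, and that their product is minimax optimal. For $d\ge3$, our algorithm **PLAN** (Proximal Lists with Adaptivity to Noise) attains it given only $\mathcal X$ and $n$. For $d=2$, no algorithm can adapt for free, and PLAN pays the smallest possible price. These results are in Section 2. Section 3 shows that LOSAN can have $\mathrm{BR}_n\gtrsim\sigma_0/\sqrt n$ even when $\sigma_*=0$, and combines its confidence set with PLAN to obtain both algorithms' guarantees.

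The second setup is Bayesian optimization of a function of smoothness $\nu>2$ on $[0,1]^p$. Section 4 shows that the minimax rate is $n^{-2/p}$ times the pointwise rate for estimating the *second derivative*. For the Matérn-$5/2$ kernel with $p=2$, this is $n^{-15/14}$, whereas the optimal rate for a recommended point is $n^{-5/14}$ up to logarithms. Section 5 discusses earlier work and Section 6 lists open problems.

**Preliminaries.** In Sections 2 and 3, $d\ge2$, the set $\mathcal X$ is a compact subset of the Euclidean unit ball, and $\|\theta^*\|\le S$. Let $B:=\max_{x\in\mathcal X}|\langle x,\theta^*\rangle|$ and $\|x\|_V:=\sqrt{x^\top Vx}$. The $\sigma$-algebra $\mathcal F_{t-1}$ contains the history up to and including $x_t$. Ties are broken lexicographically. We write $\wedge$ and $\vee$ for minimum and maximum. The symbol $\lesssim$ hides absolute constants, except in Section 4 and Appendix C, where constants may depend on $\nu$, $p$ and the kernel. The symbol $\tilde O$ also hides logarithms.

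## 2 Full Adaptation in Linear Bandits

We use the standard noise model, without a specified upper bound.

**Assumption 1.** For all $t$ and all $s\in\mathbb R$, $\ \mathbb E[e^{s\eta_t}\mid\mathcal F_{t-1}]\le e^{s^2\sigma_*^2/2}$.

Suppose we have an estimate $\hat\theta$ with error $\varepsilon$ and may pull $M$ more arms. Sampling near the greedy arm does not work. The arm set may have an almost flat face, and then $x^*$ can be far from the greedy arm however small $\varepsilon$ is. Pulling the empirically best arm in each cell of a partition is safer, but its natural guarantee is only linear in the cell diameter.

A quadratic penalty gives a quadratic guarantee. Let $f$ and $\hat f$ be continuous on a compact set $A$, let $\kappa>0$, and define the proximal point
$$x_\kappa(z)\in\arg\max_{x\in A}\ \hat f(x)-\frac\kappa2\|x-z\|^2. \tag{1}$$

**Lemma 2.1.** *Let $x^*\in A$ and $g:=f-\hat f$. Suppose that for some vector $u$,*
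$$g(x)\ge g(x^*)+\langle u,x-x^*\rangle-\frac\kappa4\|x-x^*\|^2\qquad\forall x\in A.$$
*Then, with $z^*:=x^*+u/\kappa$, every $z$ satisfies $f(x^*)-f(x_\kappa(z))\le\kappa\|z-z^*\|^2$.*

*Proof.* Let $w:=x_\kappa(z)-x^*$. By (1), $\hat f(x_\kappa(z))-\hat f(x^*)\ge\frac\kappa2\|w\|^2+\kappa\langle w,x^*-z\rangle$. Adding the inequality for $g$ gives
$$f(x_\kappa(z))-f(x^*)\ge\frac\kappa4\|w\|^2+\kappa\langle w,z^*-z\rangle\ge-\kappa\|z-z^*\|^2.\qquad\square$$

The lemma requires no convexity or curvature of $A$ or $f$. The factor $\kappa$ only has to dominate the estimation error. We therefore cover the possible values of $z^*$ rather than those of $x^*$. All remaining proofs are in the appendix.

**Proposed lists.** For real $M\ge1$, fix a set $Z_M$ of at most $M$ points that covers the sphere of radius $2$ in $\mathbb R^d$ to within $32M^{-1/(d-1)}$ (Lemma D.1). With $A=\mathcal X$ and $\hat f=\langle\cdot,\hat\theta\rangle$, define the *proximal list*
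$$\mathrm{Prox}(\hat\theta,\kappa,M):=\{x_\kappa(z):z\in Z_M\}.$$

**Lemma 2.2.** *If $\|\hat\theta-\theta^*\|\le\kappa$, then $\mathrm{Prox}(\hat\theta,\kappa,M)$ contains an arm with $\Delta(x)\le1024\,\kappa M^{-2/(d-1)}$.*

This list needs the scale of the error, which cannot always be estimated. Noise with rare large jumps may bias $\hat\theta$ while leaving no trace in the residuals. For this case we use a second list that needs no scale.

Given a unit vector $v$, let $\Pi$ be the projection onto $v^\perp$ and let $\gamma:=16M^{-2/d}$. The list $\mathrm{Sweep}(v,M)$ starts with $x^1\in\arg\max_{x\in\mathcal X}\langle x,v\rangle$. It continues with
$$x^{i+1}\in\arg\max\Big\{\langle x,v\rangle:\ x\in\mathcal X,\ \operatorname{dist}\big(\Pi x,\operatorname{conv}\{\Pi x^1,\dots,\Pi x^i\}\big)\ge\gamma\Big\}$$
until no arm is feasible.

**Lemma 2.3.** *$\mathrm{Sweep}(v,M)$ has at most $M$ arms. If $\langle v,\theta^*\rangle\ge0$, one of them has $\Delta(x)\le16M^{-2/d}\|\Pi\theta^*\|$.*

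Thus ignorance of the scale changes the exponent only from $2/(d-1)$ to $2/d$.

**Proposed bandit algorithm.** We may assume that $\mathcal X$ spans $\mathbb R^d$. Otherwise we work in its span, which only improves the bound below. If the span has dimension at most one, pulling the two extreme arms suffices.

Let $n\ge80d$, $N:=\lfloor n/5\rfloor$ and $a:=18d/N$. Lemma D.2 provides *normalized coordinates* in which all arms have norm at most one. It also provides a design of at most $N$ pulls, arranged in consecutive pairs of identical arms, whose Gram matrix is at least $I/a$.

> **Algorithm 1: PLAN**
>
> **Input:** arm set $\mathcal X$, horizon $n$.
>
> 1. Pull $\mathrm{Prox}(0,1,N)$. Then switch to normalized coordinates.
> 2. Pull the paired design and compute its least-squares estimate $\hat\theta$. Let $D^2$ be the sum of the squared reward differences within pairs.
> 3. Pull $\mathrm{Sweep}(v,N)$ and $\mathrm{Sweep}(-v,N)$, where $v=\hat\theta/\|\hat\theta\|$ (any unit vector if $\hat\theta=0$).
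> 4. If $D>0$, pull $\mathrm{Prox}(\hat\theta,\,2^jaD,\,N_j)$ for every $j\ge0$ with $N_j:=2^{-j/4}N/7\ge1$.

Since $\sum_j2^{-j/4}<7$, this takes at most $5N\le n$ pulls. Any remaining pulls are arbitrary.

**Theorem 2.4.** *Under Assumption 1, for $n\ge80d$, PLAN satisfies*
$$\mathbb E\,\mathrm{BR}_n\lesssim\Big(Sn^{-\frac2{d-1}}\Big)\wedge\Big(\frac{\sigma_*d}{\sqrt n}\,n^{-\frac2{d-1}}+\frac{\sigma_*d\sqrt{\ln n}}{n}\,n^{-\frac2d}\Big). \tag{2}$$
*In particular, for every $d\ge3$,*
$$\mathbb E\,\mathrm{BR}_n\lesssim\Big(S\wedge\frac{\sigma_*d}{\sqrt n}\Big)n^{-\frac2{d-1}}. \tag{3}$$
*If $\sigma_*$ is known and $D$ is replaced by $\sigma_*\sqrt n$, then (3) also holds for $d=2$.*

The rate (3) cannot be improved, even by an algorithm that knows the noise distribution.

**Theorem 2.5.** *Let $d\ge2$, let $\mathcal X$ be the unit sphere, and let the noise be i.i.d. $\mathcal N(0,\sigma_*^2)$. For every $n$ and every algorithm, some $\theta^*$ with $\|\theta^*\|\le S$ gives*
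$$\mathbb E\,\mathrm{BR}_n\ge\frac1{4e^4}\Big(S\wedge\frac{\sigma_*d}{\sqrt n}\Big)n^{-\frac2{d-1}}.$$

The constants are absolute, so these theorems locate a transition at $d\asymp\ln n$. Above it, visiting a good arm is as hard in the worst case as recommending one. In any fixed dimension, it is polynomially easier.

**The plane is exceptional.** For $d=2$, the last term of (2) is of order $\sigma_*\sqrt{\ln n}/n^2$. This exceeds the known-noise rate $\sigma_*n^{-5/2}$ by a factor of $\sqrt{n\ln n}$. The loss is unavoidable, even when an upper bound $\sigma_0$ is supplied.

**Theorem 2.6.** *For every $n\ge3$ there is a set of $2n$ arms in $\mathbb R^2$ with the following property. For all $S,\sigma_0>0$ and every algorithm, some instance with $\|\theta^*\|\le S$ satisfies Assumption 1 for a $\sigma_*\in(0,\sigma_0]$ and has*
$$\mathbb E\,\mathrm{BR}_n\ge\frac{\sigma_*\sqrt{\ln n}}{32\,n^2}.$$

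The construction uses an exponentially wide range of noise levels. It rules out bounds that are uniform in $\sigma_0/\sigma_*$, such as the one available for $d\ge3$.

## 3 Optimism and the Best Visited Arm

We recall what we need about LOSAN. Given $\sigma_0\ge\sigma_*$, it sets $\lambda=\sigma_0^2/S^2$ and
$$\Sigma_t=\lambda I+\sum_{s\le t}w_s^2x_sx_s^\top,\qquad w_s=1\wedge\|x_s\|_{\Sigma_{s-1}^{-1}}^{-1}.$$
It computes a weighted ridge estimate $\hat\theta_t$ and a nondecreasing radius $\beta_t\ge\sigma_0$. It then pulls a maximizer of $\langle x,\hat\theta_{t-1}\rangle+\beta_{t-1}\|x\|_{\Sigma_{t-1}^{-1}}$.

The following two facts hold for any rule of choosing arms (Jun and Kim, 2024, Theorem 2.1 and Proposition A.1). With probability at least $1-\delta$,
$$\|\hat\theta_t-\theta^*\|_{\Sigma_t}\le\beta_t\quad\text{for all }t\ge0. \tag{4}$$
For each $t$, with probability at least $1-3\delta$,
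$$\beta_t^2\lesssim\sigma_*^2d\ln\Big(1+\frac t{d\lambda}\Big)+\sigma_0^2\ln\frac e\delta. \tag{5}$$

The optimistic index is convex in $x$. It therefore overlooks an optimal arm that lies close to the midpoint of two other arms.

**Proposition 3.1.** *For every $d\ge2$ and $n\ge1$, there are $d+1$ arms and a parameter $\theta^*$ with $\|\theta^*\|=S$ such that, on the event (4), LOSAN has*
$$\mathrm{BR}_n\ge\frac{\sigma_0}{11\sqrt{n+\lambda}}.$$
*This holds for any noise, including zero noise.*

The same proof applies to OFUL (Abbasi-Yadkori et al., 2011) with this $\lambda$. The fault lies with the selection rule, and the confidence set can be kept.

**Proposed repair.** For $T=\lceil n/2\rceil$ rounds, run LOSAN with its exploration bonus doubled. Let $b_t:=\beta_{t-1}\|x_t\|_{\Sigma_{t-1}^{-1}}$ and
$$\mathcal X_t:=\Big\{x\in\mathcal X:\ \langle x,\hat\theta_{t-1}\rangle+\beta_{t-1}\|x\|_{\Sigma_{t-1}^{-1}}\ge\langle x_t,\hat\theta_{t-1}\rangle-b_t\Big\}.$$
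For the remaining rounds, run PLAN on $\mathcal X_\tau$, where $\tau\in\arg\min_{t\le T}b_t$.

**Theorem 3.2.** *Take Assumption 1 with $\sigma_*\le\sigma_0$ and $n\ge160d$. Let $\mathcal E$ be the event that the inequality in (4) holds for all $t<T$. Then $\mathbb E[\mathrm{BR}_n\mathbf 1_{\mathcal E}]$ obeys the bound (2). Moreover, with probability at least $1-4\delta$,*
$$\mathrm{Reg}_n=\tilde O\Big(\sigma_*d\sqrt n+\sigma_0\sqrt{dn\ln(e/\delta)}+dB\Big).$$

A single algorithm is thus semi-adaptive in cumulative regret and, for $d\ge3$, fully adaptive in best-visited regret on its confidence event.

## 4 Application to Bayesian Optimization

Now let $y_t=f(x_t)+\eta_t$ with $x_t\in[0,1]^p$, and let $\Delta(x):=\max f-f(x)$. The class $\mathcal H_\nu$ is the unit ball of either of two spaces:

- The Hölder space of order $\nu>0$. Its norm bounds the derivatives up to order $k_0=\lceil\nu\rceil-1$ and the $(\nu-k_0)$-Hölder constants of those of order $k_0$.
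- The reproducing kernel Hilbert space of a Matérn kernel with smoothness $\nu\notin\{1,2\}$.

Define the bandwidth
$$h:=1\wedge\Big(n^{-1/p}\vee(\sigma_*^2/n)^{1/(2\nu+p)}\Big).$$

**Theorem 4.1.** *For all $n\ge1$ and known $\sigma_*\ge0$,*
$$\inf_{\text{algorithms}}\ \sup\ \mathbb E\,\mathrm{BR}_n\asymp\begin{cases}n^{-\nu/p},&\nu\le2,\\ h^{\nu-2}\,n^{-2/p},&\nu>2,\end{cases}$$
*where the supremum is over $f\in\mathcal H_\nu$ and noise satisfying Assumption 1. The lower bound holds for i.i.d. Gaussian noise.*

For $\nu\le2$, the theorem restates classical noiseless facts: a grid that ignores every observation is optimal. The new case is $\nu>2$, where constant noise gives the rate
$$n^{-\frac2p-\frac{\nu-2}{2\nu+p}}.$$
This is polynomially faster than both the grid rate $n^{-2/p}$ and the recommendation rate $n^{-\nu/(2\nu+p)}$. The algorithm fits a polynomial on each cell of side about $h$ and pulls its proximal points.

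The theorem also shows how weakly this score responds to noise in the worst case. When $h$ is determined by the noise, the rate scales as $\sigma_*^{2(\nu-2)/(2\nu+p)}$. For $\nu=5/2$ and $p=2$ this is $\sigma_*^{1/7}$, compared with $\sigma_*^{5/7}$ for a recommended point.

**Unknown noise level.** The algorithm uses $\sigma_*$ only through $h$, and an overestimate of $h$ by a factor of two is harmless. The best-visited regret of several runs is the minimum over the runs. Splitting the budget among the $O(\ln n)$ dyadic bandwidths therefore gives the upper bound with $n/\ln n$ in place of $n$, with no knowledge of $\sigma_*$.

## 5 Related Work

**Best-visited regret.** The closest work is by Astete-Morales, Cauwet and Teytaud (2016), who call this score the approximate simple regret. For the noisy function $\|x-x^*\|^2$, they observe that random search has rate $n^{-2/p}$. They also show, under convergence assumptions, that an evolution strategy with extra unused queries has rate $n^{-1/2-2/p}$. The idea of multiplying a statistical gain by a covering gain is theirs. Their method samples around an estimate of the optimizer, whose location cannot be estimated in our classes, and they give no minimax lower bound for this score. Kim, Hong and Lee (2026) note that $\mathrm{BR}_n\le\mathrm{Reg}_n/n$ can be coarse, and then study the recommended point. We are not aware of earlier minimax rates for $\mathrm{BR}_n$ under noise in linear bandits or for $\nu>2$.

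**Recommended points.** For Matérn classes, the noiseless rate is $n^{-\nu/p}$ (Bull, 2011). The noisy rate is $n^{-\nu/(2\nu+p)}$ up to logarithms (Scarlett et al., 2017; Vakili et al., 2021). Wang et al. (2018) and Singh (2021) treat Hölder and Besov classes. Our lower bound in Theorem 4.1 uses the bump functions of this literature, together with their curvature at the peak.

**Adaptation to noise.** Zhao et al. (2023) and Jun and Kim (2024) obtain noise-adaptive cumulative regret given an upper bound on the noise. Hadiji and Stoltz (2020) show that an unknown reward range has a price. The proof of Theorem 2.6 uses the same rare-jump device, which goes back to Bahadur and Savage (1956).

**Approximation of convex bodies.** Projecting a net of an enclosing sphere onto a body is the construction of Dudley (1974) and Bronshtein and Ivanov (1975). It is the case $\hat\theta=0$ of Lemma 2.2. We tilt it through Moreau's proximal map, so that its error is proportional to the estimation error. The size bound in Lemma 2.3 is a cap-packing argument in the same tradition.

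## 6 Conclusion

Best-visited regret has its own minimax rates and its own theory of noise adaptation. Three questions remain. First, our rates are worst-case, and it would be useful to characterize them for a given arm set, especially a finite one. Second, we do not know whether the logarithmic cost of unknown noise in Section 4 is necessary, and we have not treated Matérn smoothness $\nu\in\{1,2\}$. Finally, our results concern the number of queries. Computing the lists efficiently on nonconvex domains and testing them in practice are left open.

# Appendix

## A Details for Full Adaptation

### A.1 Proof of Lemma 2.2

If $\theta^*=0$, every arm is optimal. Otherwise, let $z^*(s):=x^*+(s\theta^*-\hat\theta)/\kappa$. We have $\|z^*(1)\|\le2$, and $\|z^*(s)\|\to\infty$ as $s\to\infty$. Hence $\|z^*(s)\|=2$ for some $s\ge1$.

Apply Lemma 2.1 with $f=s\langle\cdot,\theta^*\rangle$, $u=s\theta^*-\hat\theta$, and the point $z\in Z_M$ nearest to $z^*(s)$. This gives
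$$\Delta(x_\kappa(z))\le s\,\Delta(x_\kappa(z))\le\kappa\big(32M^{-1/(d-1)}\big)^2.\qquad\square$$

### A.2 Proof of Lemma 2.3

**Size.** If $\gamma>2$, the list has one arm, so suppose $\gamma\le2$. The points $q_i:=\Pi x^i$ lie in the unit ball of $v^\perp\cong\mathbb R^{d-1}$. By separation, there are unit vectors $u_i\in v^\perp$ with $\langle q_i-q_j,u_i\rangle\ge\gamma$ for all $j<i$, where $u_1$ is arbitrary. Define the caps
$$C_i:=\{q_i+w:\ w\in v^\perp,\ \|w\|\le1,\ \langle w,u_i\rangle>1-\gamma\}.$$
For $j<i$, every $q\in C_i$ has $\langle q-q_j,u_i\rangle>1$, so $q\notin C_j$. The caps are thus disjoint subsets of the ball of radius $2$.

Since $(1-\gamma/4)^2+\gamma/4\le1$, each cap contains the cylinder of radius $\sqrt{\gamma/4}$ on which $1-\gamma/2\le\langle w,u_i\rangle\le1-\gamma/4$. Let $\omega_m$ be the volume of the unit ball of $\mathbb R^m$, with $\omega_0=1$. The cylinder has volume $\omega_{d-2}(\gamma/4)^{d/2}$. As $\omega_{d-1}\le2\omega_{d-2}$, the number of arms is at most
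$$\frac{2^{d-1}\omega_{d-1}}{\omega_{d-2}(\gamma/4)^{d/2}}\le(16/\gamma)^{d/2}=M.$$

**Regret.** Let $i$ be the first index for which $\Pi x^*$ is at distance less than $\gamma$ from $\operatorname{conv}\{q_1,\dots,q_i\}$. It exists because the sweep terminates. The arm $x^*$ was feasible when each of $x^1,\dots,x^i$ was selected, so $\langle x^j,v\rangle\ge\langle x^*,v\rangle$ for $j\le i$.

Some convex combination $\bar x$ of these arms therefore has $\|\Pi(x^*-\bar x)\|<\gamma$ and $\langle x^*-\bar x,v\rangle\le0$. When $\langle v,\theta^*\rangle\ge0$, this gives $\langle x^*-\bar x,\theta^*\rangle\le\gamma\|\Pi\theta^*\|$. One of $x^1,\dots,x^i$ is at least as good as $\bar x$. $\square$

### A.3 Regret Analysis (Proof of Theorem 2.4)

Let $\varepsilon:=\|\hat\theta-\theta^*\|$, measured in normalized coordinates. We first bound how much error can be present when the observed noise is small.

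**Lemma A.1.** *We have $\mathbb ED^2\le n\sigma_*^2$ and $\mathbb E\varepsilon^2\le a^2n\sigma_*^2$. Moreover, for every $s\ge0$,*
$$\mathbb E\big[\varepsilon^2\mathbf 1\{D\le s\}\big]\lesssim a^2(s^2+\sigma_*^2\ln n).$$

*Proof.* Number the design pulls $1,\dots,2m$ and let $V$ be their Gram matrix. Define
$$W_k:=\sum_{i\le k}V^{-1}x_{2i}(\eta_{2i-1}+\eta_{2i}),\qquad D_k^2:=\sum_{i\le k}(\eta_{2i-1}-\eta_{2i})^2.$$
Then $W_k$ is a martingale, $W_m=\hat\theta-\theta^*$, $D_m=D$, and $\|V^{-1}x_{2i}\|\le a$.

Given the earlier pairs, $\eta_{2i-1}\eta_{2i}$ has mean zero. So the sum and the difference within a pair have the same conditional second moment, which is at most $2\sigma_*^2$. Consequently,
$$\mathbb E\|W_\tau\|^2\le a^2\,\mathbb ED_\tau^2$$
for every stopping time $\tau\le m$. Taking $\tau=m$ gives the first two claims.

Now let $\tau$ be the first $k$ with $D_k>s$, or $m$ if there is none. Then $D_\tau^2\le s^2+4\max_t\eta_t^2$, and a union bound gives $\mathbb E\max_t\eta_t^2\lesssim\sigma_*^2\ln n$. On $\{D\le s\}$ we have $\tau=m$, so $\varepsilon^2\mathbf 1\{D\le s\}\le\|W_\tau\|^2$. $\square$

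We turn to the theorem. The list $\mathrm{Prox}(0,\kappa,N)$ does not depend on $\kappa$. Lemma 2.2 with $\kappa=S$ therefore shows that Step 1 gives $\mathrm{BR}_n\lesssim Sn^{-2/(d-1)}$.

The first arm of Step 3 is greedy for $\hat\theta$, so $\mathrm{BR}_n\le2\varepsilon$. This settles the case $\sigma_*=0$. Otherwise, let $s_0:=\sigma_*\sqrt{\ln n}$.

**Case 1: $D\le s_0$.** Since $\Pi\hat\theta=0$, we have $\|\Pi\theta^*\|\le\varepsilon$. Lemma 2.3 applies to one of $v$ and $-v$, so $\mathrm{BR}_n\le16N^{-2/d}\varepsilon$. By Lemma A.1 and Jensen's inequality,
$$\mathbb E[\mathrm{BR}_n\mathbf 1\{D\le s_0\}]\lesssim as_0N^{-2/d}. \tag{6}$$

**Case 2: $D>s_0$.** Let $j\ge0$ be the smallest integer with $\kappa_j:=2^jaD\ge\varepsilon$, so that $2^j\le1\vee\frac{2\varepsilon}{aD}$. Then
$$\mathrm{BR}_n\le1024\,\kappa_jN_j^{-2/(d-1)}.$$
This follows from Lemma 2.2 if $N_j\ge1$, and from $\mathrm{BR}_n\le2\varepsilon$ if $N_j<1$. Since $2/(d-1)\le2$, we have $N_j^{-2/(d-1)}\le49\cdot2^{j/2}N^{-2/(d-1)}$. Hence
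$$\mathrm{BR}_n\lesssim\Big(aD+\frac{\varepsilon^{3/2}}{(aD)^{1/2}}\Big)N^{-2/(d-1)}. \tag{7}$$

The first term in parentheses has mean at most $a\sigma_*\sqrt n$. For the second, let $s_k:=2^ks_0$ and let $K$ be the first index with $s_K\ge\sigma_*\sqrt n$. For $1\le k\le K$, Jensen's inequality and Lemma A.1 give
$$\mathbb E\Big[\frac{\varepsilon^{3/2}}{(aD)^{1/2}}\mathbf 1\{s_{k-1}<D\le s_k\}\Big]\le\frac{\big(\mathbb E[\varepsilon^2\mathbf 1\{D\le s_k\}]\big)^{3/4}}{(as_{k-1})^{1/2}}\lesssim as_k.$$
These terms sum to $O(a\sigma_*\sqrt n)$. The event $\{D>s_K\}$ contributes at most $(\mathbb E\varepsilon^2)^{3/4}(as_K)^{-1/2}\le a\sigma_*\sqrt n$. Therefore
$$\mathbb E[\mathrm{BR}_n\mathbf 1\{D>s_0\}]\lesssim a\sigma_*\sqrt n\,N^{-2/(d-1)}. \tag{8}$$

Since $a\asymp d/n$ and $N\asymp n$, adding (6) and (8) proves (2). For $d\ge3$, the ratio of the bound in (6) to the bound in (8) is of order
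$$\sqrt{\ln n}\;n^{-\frac12+\frac2{d(d-1)}}\le\sqrt{\ln n}\;n^{-1/6}\lesssim1,$$
which proves (3).

Finally, (7) holds with any positive number in place of $D$. Using $\sigma_*\sqrt n$ and $\mathbb E\varepsilon^2\le a^2n\sigma_*^2$ proves the last claim. $\square$

### A.4 Proof of Theorem 2.5

Let $\rho:=S\wedge(\sigma_*d/\sqrt n)$, which we may assume is positive, and let $r^2:=\rho^2/d$. Write $P_\theta$ for the law of the history under $\theta$. Let $Q$ be the mixture of these laws under $\theta\sim\mathcal N(0,r^2I)$. For a given history, put $V:=\sum_tx_tx_t^\top$ and
$$J(\theta):=\sum_t\frac{(y_t-\langle x_t,\theta\rangle)^2}{2\sigma_*^2}+\frac{\|\theta\|^2}{2r^2}.$$

The algorithm's own factors cancel in the likelihood ratio. Gaussian integration therefore gives, for $\|\theta\|=\rho$,
$$\frac{dP_\theta}{dQ}=\det\Big(I+\frac{r^2V}{\sigma_*^2}\Big)^{1/2}e^{d/2+\min J-J(\theta)}\le\Big(1+\frac{n\rho^2}{d^2\sigma_*^2}\Big)^{d/2}e^{d/2}\le e^d,$$
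where we used $\operatorname{tr}V=n$.

Let $U$ be uniform on the unit sphere and let $\alpha:=e^{-2}n^{-1/(d-1)}$. Let $A_U$ be the event that some pull is within distance $\alpha$ of $U$. Since $Q$ does not depend on $U$, Lemma D.1 and a union bound over the pulls give
$$\mathbb E_UP_{\rho U}(A_U)\le e^d\,\mathbb E_UQ(A_U)\le\tfrac12e^dn\alpha^{d-1}=\tfrac12e^{2-d}\le\tfrac12.$$
Under $\theta^*=\rho U$ we have $\Delta(x)=\frac\rho2\|x-U\|^2$. So the average of $\mathbb E\,\mathrm{BR}_n$ over $U$ is at least $\rho\alpha^2/4$. $\square$

### A.5 Proof of Theorem 2.6

Let $\gamma:=1/(4n)$ and $b>0$. For $i=1,\dots,2n$, define
$$u_i:=(4n)^{i-2n},\qquad x^i:=\Big(\frac12-\frac{\gamma u_i}2,\ i\gamma\Big),\qquad\theta^i:=b\,(1,u_i).$$
The arms lie in the unit ball. For $j\ne i$,
$$\langle x^i-x^j,\theta^i\rangle=b\gamma\Big(\frac{u_j-u_i}2+(i-j)u_i\Big)\ge\frac{b\gamma u_i}2.$$
For $j<i$, this uses $i-j\ge1$. For $j>i$, it uses $u_j\ge4nu_i$ and $j-i\le2n-1$.

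Run the algorithm on the noiseless rewards of $\theta^0:=(b,0)$. It visits at most half of the arms, so some arm $x^i$ is missed with probability at least $1/2$. Now take $\theta^*=\theta^i$ and
$$\eta_t:=\langle x_t,\theta^i-\theta^0\rangle\,(nI_t-1),$$
where the $I_t$ are independent Bernoulli$(1/n)$ variables.

By the Kearns–Saul inequality (see Berend and Kontorovich, 2013), a centered Bernoulli$(q)$ variable is sub-Gaussian with variance proxy $\frac{1-2q}{2\ln((1-q)/q)}$. For $q=1/n$ and $n\ge3$, this is at most $1/\ln n$. Since $|\langle x_t,\theta^i-\theta^0\rangle|\le bu_i/2$, Assumption 1 holds with
$$\sigma_*=\frac{nbu_i}{2\sqrt{\ln n}}.$$
As $u_i\le1$, we can fix $b$ in advance so that $\sigma_*\le\sigma_0$ and $\|\theta^i\|\le S$ for every $i$.

With probability $(1-1/n)^n\ge1/4$, all the $I_t$ vanish. This event is independent of the algorithm's randomness, and on it the rewards coincide with those of the noiseless run. Thus $x^i$ is missed with probability at least $1/8$, and
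$$\mathbb E\,\mathrm{BR}_n\ge\frac{b\gamma u_i}{16}=\frac{\sigma_*\sqrt{\ln n}}{32n^2}.\qquad\square$$

## B Details for Optimism

### B.1 Proof of Proposition 3.1

Let $g:=\sigma_0/(11\sqrt{n+\lambda})\le S/11$, $\ \xi:=\sqrt2g/S$ and $m:=(e_1+e_2)/2$. The arms are $e_1,\dots,e_d$ and $x^*:=(1+\xi)m$, all in the unit ball. Let $\theta^*:=S(e_1+e_2)/\sqrt2$. Every arm other than $x^*$ has gap at least $g$, so it suffices to show that $x^*$ is never pulled.

Suppose $x^*$ has not been pulled before round $t\le n$. Write $U$ for the index in that round, and drop the subscript $t-1$. The matrix $\Sigma$ is diagonal with entries in $[\lambda,\lambda+n]$, so $c_i:=\|e_i\|_{\Sigma^{-1}}\ge(\lambda+n)^{-1/2}$. The function $c_1+c_2-\sqrt{c_1^2+c_2^2}$ is nondecreasing in each argument. Hence
$$\frac{U(e_1)+U(e_2)}2-U(m)=\frac\beta2\Big(c_1+c_2-\sqrt{c_1^2+c_2^2}\Big)\ge\frac{(1-1/\sqrt2)\beta}{\sqrt{\lambda+n}}.$$

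On the other hand, (4) and $\beta\ge\sigma_0$ give
$$U(m)\le\langle m,\theta^*\rangle+\frac{2\beta\|m\|}{\sqrt\lambda}\le\frac{3\beta S}{\sqrt2\,\sigma_0}.$$
Therefore
$$U(x^*)-U(m)=\xi U(m)\le\frac{3\beta}{11\sqrt{\lambda+n}}.$$
Since $3/11<1-1/\sqrt2$, one of $e_1,e_2$ has a strictly larger index than $x^*$. Induction on $t$ finishes the proof. $\square$

### B.2 Proof of Theorem 3.2

Work on $\mathcal E$ and fix $t\le T$. Abbreviate $\mu(x):=\langle x,\hat\theta_{t-1}\rangle$ and $c(x):=\beta_{t-1}\|x\|_{\Sigma_{t-1}^{-1}}$. The set $\mathcal X_t$ is compact and contains $x_t$. It also contains $x^*$, because
$$\mu(x^*)+c(x^*)\ge\langle x^*,\theta^*\rangle\ge\langle x_t,\theta^*\rangle\ge\mu(x_t)-b_t.$$

The doubled bonus ensures that $\mu(x)+2c(x)\le\mu(x_t)+2b_t$ for all $x$. In particular, $\langle x^*,\theta^*\rangle\le\mu(x_t)+2b_t$. For $x\in\mathcal X_t$, subtracting the inequality that defines $\mathcal X_t$ gives $c(x)\le3b_t$, and so
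$$\langle x,\theta^*\rangle\ge\mu(x)+c(x)-2c(x)\ge\mu(x_t)-7b_t.$$
Thus every arm in $\mathcal X_t$ has gap at most $9b_t$.

The event $\mathcal E$ is determined by the first stage, and on it $x^*\in\mathcal X_\tau$. Applying Theorem 2.4 conditionally on that stage proves the first claim.

For the second claim, the choice of $\tau$ gives $\mathrm{Reg}_n\le2\sum_{t\le T}(2B\wedge9b_t)$. The elliptical potential lemma (Abbasi-Yadkori et al., 2011, Lemma 11), applied to the vectors $w_tx_t$, states that
$$\sum_{t\le T}\big(1\wedge\|x_t\|^2_{\Sigma_{t-1}^{-1}}\big)\le\Lambda:=2d\ln\Big(1+\frac T{d\lambda}\Big).$$
So at most $\Lambda$ rounds have $\|x_t\|_{\Sigma_{t-1}^{-1}}>1$. Cauchy–Schwarz on the other rounds yields $\mathrm{Reg}_n\le4B\Lambda+18\beta_T\sqrt{T\Lambda}$. The claim follows from (5). $\square$

## C Details for Bayesian Optimization

The Matérn space is norm-equivalent to the Sobolev space $H^{\nu+p/2}$ (see Bull, 2011). By Sobolev embedding, it embeds in the Hölder space of order $\nu$ when $\nu$ is not an integer, and in $C^2$ when $\nu>2$.

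We also use the following approximation fact for $\nu>2$. Let $k:=\lceil\nu+p/2\rceil$. Restrict $f\in\mathcal H_\nu$ to a subcube of side $\ell$, and let $F$ be this function after rescaling the subcube to $[0,1]^p$. Then
$$\|F-q\|_{C^2}\lesssim\ell^\nu\quad\text{for some polynomial }q\text{ of degree at most }k. \tag{9}$$
For Hölder functions this is Taylor's theorem. For $H^s$ with $s=\nu+p/2$, it follows from the Bramble–Hilbert inequality $\inf_q\|F-q\|_{H^s}\lesssim|F|_{H^s}$ (Dupont and Scott, 1980), the scaling $|F|_{H^s}\le\ell^{s-p/2}|f|_{H^s}$, and the embedding in $C^2$.

### C.1 Upper Bound in Theorem 4.1

**Grid search.** For $n<2^p$ the bound is trivial. Otherwise, pull a product grid of mesh $O(n^{-1/p})$ that includes the endpoints in each coordinate. The grid point $x$ nearest to a maximizer $x^*$ agrees with it in every coordinate where $x_i^*\in\{0,1\}$. If $\nu>1$, the partial derivatives of $f$ at $x^*$ vanish in all other coordinates. Hence, for every $\nu$,
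$$\Delta(x)\lesssim\|x-x^*\|^{\nu\wedge2}\lesssim n^{-(\nu\wedge2)/p}.$$
This proves the case $\nu\le2$.

Now let $\nu>2$, $G:=(k+1)^p$ and $C_0:=(4G)^{1/p}$. If $C_0h>1$, then $h\asymp1$ and the grid again suffices. Otherwise, we have $h\ge n^{-1/p}$ and $h^{2\nu+p}\ge\sigma_*^2/n$. These are the only properties of $h$ used below.

**Algorithm.** Partition the domain into cells of side $\ell\in[C_0h,2C_0h]$, with $1/\ell$ an integer. Put $N:=n\ell^p/4\ge G$. In each cell, rescaled to $[0,1]^p$, do the following.

1. Pull each node of a fixed tensor grid with $k+1$ nodes per axis $\lceil N/G\rceil$ times. Let $\hat F$ be the tensor-product polynomial that interpolates the average rewards.
2. Pull a maximizer of $\hat F$.
3. For every $j\ge0$ with $N_j:=2^{-j/4}N/7\ge1$, pull the proximal points (1) of $\hat F$ with $\kappa_j:=2^jh^\nu$. The centers $z$ range over a set of at most $N_j$ points that covers $[-1,2]^p$ to within $O(N_j^{-1/p})$.

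Each cell uses at most $2N+1+N\le4N$ pulls, so the total is at most $n$.

**Analysis.** Consider only a cell containing $x^*$, in its rescaled coordinates. No union bound over cells is needed, which is why no logarithm appears. Let $g:=F-\hat F$ and
$$\varepsilon:=\sup\|\nabla g\|\ \vee\ 2\sup\|\nabla^2g\|_{\mathrm{op}}.$$
Interpolation reproduces the polynomial in (9) and is a bounded linear map from node values to $C^2$. Each node average has mean squared error $O(\sigma_*^2/N)$. Thus
$$\mathbb E\varepsilon^2\lesssim\ell^{2\nu}+\sigma_*^2/N\lesssim h^{2\nu}.$$

Let $j$ be the first index with $\kappa_j\ge\varepsilon$. By Taylor's theorem, Lemma 2.1 applies with $u=\nabla g(x^*)$, and $z^*=x^*+u/\kappa_j\in[-1,2]^p$. So $\mathrm{BR}_n\lesssim\kappa_jN_j^{-2/p}$ if $N_j\ge1$. The same bound holds if $N_j<1$, because the maximizer of $\hat F$ has gap at most $\sqrt p\,\varepsilon$.

Since $2/p\le2$, the computation leading to (7) gives
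$$\mathbb E\,\mathrm{BR}_n\lesssim\big(h^\nu+h^{-\nu/2}\,\mathbb E\varepsilon^{3/2}\big)N^{-2/p}\lesssim h^\nu(nh^p)^{-2/p}=h^{\nu-2}n^{-2/p}.\qquad\square$$

### C.2 Lower Bound in Theorem 4.1

Let $\phi(x):=\exp\big(-\|x\|^2/(1-\|x\|^2)\big)$ for $\|x\|<1$, and $\phi(x):=0$ otherwise. This function is smooth, $\phi(0)=1$, and $1-\phi(x)\ge1\wedge\|x\|^2$. For a small constant $c>0$, scaling shows that
$$f_u(x):=c\,\ell^\nu\phi\big((x-u)/\ell\big)$$
belongs to $\mathcal H_\nu$ for all $\ell\le1$ and $u\in[0,1]^p$. Let $P_u$ and $P_0$ be the laws of the history under $f_u$ and under the zero function, with $\mathcal N(0,\sigma_*^2)$ noise.

Draw $u$ uniformly and let $\alpha:=n^{-1/p}/8$. Let $A_u$ be the event that some pull is within $\alpha$ of $u$. Then $\mathbb E_uP_0(A_u)\le n(2\alpha)^p\le1/4$. If $\ell\ge\alpha$, then outside $A_u$ the best-visited regret for $f_u$ is at least $c\ell^{\nu-2}\alpha^2$.

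First take $\ell=\alpha$. The two environments agree until $A_u$ occurs, so $P_u(A_u)=P_0(A_u)$. This gives the lower bound $\frac34c\alpha^\nu\gtrsim n^{-\nu/p}$. It covers the case $\nu\le2$ and the case $h=n^{-1/p}$.

In the remaining case, $\sigma_*>0$ and $h^{2\nu+p}\le\sigma_*^2/n$. Take $\ell=h$. By the chain rule,
$$\mathbb E_u\mathrm{KL}(P_0\|P_u)=\sum_{t\le n}\frac{\mathbb E_0\mathbb E_uf_u(x_t)^2}{2\sigma_*^2}\le\frac{nc^2h^{2\nu}(2h)^p}{2\sigma_*^2}\le\frac18$$
for small enough $c$. Pinsker's and Jensen's inequalities give $\mathbb E_uP_u(A_u)\le1/2$. The average best-visited regret is therefore at least $\frac c2h^{\nu-2}\alpha^2\gtrsim h^{\nu-2}n^{-2/p}$. $\square$

## D Utility Lemmas

**Lemma D.1.** *Let $d\ge2$. For $M\ge1$, the unit sphere of $\mathbb R^d$ has a $16M^{-1/(d-1)}$-net with at most $M$ points. For $\alpha\le1$, the points of the sphere within distance $\alpha$ of a given unit vector have uniform measure at most $\alpha^{d-1}/2$.*

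*Proof.* Let $r:=16M^{-1/(d-1)}$. If $r\ge2$, one point suffices. Otherwise, a maximal $r$-separated set is an $r$-net. By comparing volumes, its size is at most
$$\frac{(1+r/2)^d-(1-r/2)^d}{(r/2)^d}\le2d(4/r)^{d-1}\le(16/r)^{d-1}=M.$$

For the second claim, the cap has an acute angular radius whose sine is at most $\alpha$. Its measure is thus at most $H(\alpha)/(2H(1))$, where $H(b):=\int_0^bs^{d-2}(1-s^2)^{-1/2}\,ds$. Substituting $s=\alpha s'$ shows that $H(\alpha)\le\alpha^{d-1}H(1)$. $\square$

**Lemma D.2.** *Let $\mathcal X$ be compact and span $\mathbb R^d$, and let $N\ge16d$. After an invertible linear change of coordinates, all arms have norm at most one, and there is a design of at most $N$ pulls, in pairs of identical arms, with Gram matrix at least $\frac N{18d}I$.*

*Proof.* By Kiefer and Wolfowitz (1960), there is a finitely supported distribution $\pi$ on $\mathcal X$ whose matrix $V_\pi=\sum_x\pi(x)xx^\top$ satisfies $\|x\|^2_{V_\pi^{-1}}\le d$ on $\mathcal X$, with equality on the support. Map $x\mapsto(dV_\pi)^{-1/2}x$ and $\theta\mapsto(dV_\pi)^{1/2}\theta$, which preserves rewards. The support now consists of unit vectors with $\sum_xd\,\pi(x)xx^\top=I$.

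Batson, Spielman and Srivastava (2012, Theorem 3.1) show that any rank-one decomposition of $I$ can be reweighted, keeping at most $4d$ terms, so that its sum lies between $I$ and $9I$. We obtain at most $4d$ unit arms $x^i$ and weights $c_i\ge0$ with $I\preceq\sum_ic_ix^i(x^i)^\top\preceq9I$. Taking traces gives $\sum_ic_i\le9d$.

Assign $\lceil c_iN/(36d)\rceil$ pairs to $x^i$. This uses at most $N/2+8d\le N$ pulls, and the Gram matrix is at least $\frac N{18d}I$. $\square$
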